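# Dimension-Free Isoperimetric Inequalities for Euler Schemes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the explicit Euler scheme for a stochastic differential equation with Lipschitz coefficients and a bounded, uniformly elliptic diffusion matrix of ellipticity ratio $\kappa>1$. For small steps, we show that its law satisfies an isoperimetric inequality with profile $p(\log 1/p)^{\theta/2}$, where $\theta=1-\sqrt{1-1/\kappa}$. The constant is independent of the step, and of the dimension when Lipschitz bounds are taken in Hilbert–Schmidt norm. It is uniform on bounded time intervals, and over all times if the scheme contracts in mean square. For elliptic schemes this strengthens the Poincaré inequality of Malrieu and Talay. The exponent $\theta$ is optimal among inequalities whose constant depends only on the ellipticity bounds, the Lipschitz bounds and the horizon. Without ellipticity, even Cheeger's inequality has no such constant.

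## 1 Poincaré And Isoperimetric Inequalities

Non asymptotic error bounds for Monte Carlo and particle methods usually come from a functional inequality for the law that is actually simulated. To be useful, the inequality must survive when the time step decreases and when the number of particles grows. The Poincaré inequality is known to do so for Euler schemes. We determine how much more is true in the elliptic case.

**Definition 1 (Boundary measure).** *Let $\mu$ be a probability measure on $\mathbb R^d$, $A$ a Borel set and $A_r$ its open $r$-neighbourhood. The boundary measure of $A$ is*
$$\mu^+(A):=\liminf_{r\downarrow0}\frac{\mu(A_r)-\mu(A)}{r}.$$

**Definition 2 (Isoperimetric inequality).** *The measure $\mu$ satisfies an isoperimetric inequality with exponent $\theta\ge0$ and constant $R$ if, for all Borel sets $A$,*
$$\mu^+(A)\ge \frac1R\,p\Big(\log\frac1p\Big)^{\theta/2},\qquad p:=\min(\mu(A),1-\mu(A)).$$

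The case $\theta=0$ is Cheeger's inequality, which implies the Poincaré inequality. The case $\theta=1$ implies the Logarithmic Sobolev inequality. The basic example is the standard Gaussian measure, for which $\mu^+(A)\ge I(\mu(A))$ in every dimension [4]. Here $I=\Phi'\circ\Phi^{-1}$, with $\Phi$ the Gaussian distribution function, and
$$I(u)\ge c\,m\sqrt{\log(1/m)},\qquad m=\min(u,1-u). \tag{1}$$

Bakry and Ledoux [1] extended this inequality to the transition laws of diffusions under a curvature bound, which involves second derivatives of the diffusion coefficient. For Langevin diffusions with additive noise and a semiconvex potential, dissipative at large distances, Lu [16] obtains a version that is uniform in time.

Less is known for numerical schemes. Malrieu and Talay [17, Theorem 1] prove a Poincaré inequality for the Euler scheme with bounded coefficients having bounded derivatives. Their multidimensional Logarithmic Sobolev inequalities need a constant diffusion coefficient, and Lemaire and Menozzi [14] point out the difficulty of removing this restriction. Subsequent work gave Gaussian deviation bounds [14, 10], transport-entropy inequalities [8] (see also [7]), and time-uniform Poincaré inequalities for additive noise [15]. These results do not bound boundary measures from below.

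We aim at an isoperimetric inequality with multiplicative noise that uses only first derivatives of the coefficients and does not involve the dimension.

The proof borrows several ideas. The passage from gradient bounds to boundary measures follows Ledoux [12]. We represent entropies by drifts, as in Föllmer [9] and Lehec [13], and use a singular coupling drift of the type introduced by Wang [18]. Reverse Hölder inequalities for optimal controls were used by Cannarsa and Cardaliaguet [5] in the regularity theory of Hamilton–Jacobi equations. The relation between $\theta$ and $\kappa$ is the one found in sharp one-dimensional forms of Gehring's lemma [6].

## 2 An Isoperimetric Inequality For Multidimensional Euler Schemes

Consider the scheme on $\mathbb R^d$ given by
$$X_{k+1}=X_k+\gamma b_k(X_k)+\sqrt\gamma\,\sigma_k(X_k)G_{k+1},\qquad 0\le k<n. \tag{2}$$
The point $X_0$ is deterministic, the $G_k$ are independent standard Gaussian vectors, and $\sigma_k(x)$ is a $d\times d$ matrix. The coefficients may depend on $k$, and the factor $\sqrt2$ of [17] is included in $\sigma_k$. Set $T=n\gamma$ and let $\mu$ be the law of $X_n$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and assume the following for all $k,x,y$.

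**(H1)** $\lambda I_d\le\sigma_k(x)\sigma_k(x)^*\le\Lambda I_d$, where $0<\lambda<\Lambda$. We set $\kappa=\Lambda/\lambda$.

**(H2)** $|b_k(x)-b_k(y)|\le L|x-y|$ and $\|\sigma_k(x)-\sigma_k(y)\|^2\le L|x-y|^2$, where $0<L\gamma\le1$.

**(H3)** For some $D\ge1$, either $LT\le D$, or the scheme is contractive in the sense that
$$|x-y+\gamma(b_k(x)-b_k(y))|^2+\gamma\|\sigma_k(x)-\sigma_k(y)\|^2\le(1-L\gamma/D)|x-y|^2. \tag{3}$$

**Theorem 1.** *Under (H1)–(H3), the measure $\mu$ satisfies an isoperimetric inequality with exponent and constant*
$$\theta=1-\sqrt{1-1/\kappa},\qquad R=C(\kappa,D)\sqrt{\Lambda\min(T,1/L)}.$$
*The number $C(\kappa,D)$ depends only on $\kappa$ and $D$.*

**Corollary 1.** *Under (H1)–(H3), there is a universal constant $C$ such that every Lipschitz function $f$ with $\mu$-median $0$ satisfies $\int|f|\,d\mu\le CR\int|\nabla f|\,d\mu$. If moreover $\int f^2d\mu=1$, then*
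$$\int f^2\log^\theta(e+f^2)\,d\mu\le CR^2\int|\nabla f|^2d\mu. \tag{4}$$

*Remark 1.* Inequality (4) is of the type studied in [11]. Dropping the logarithm gives back the Poincaré inequality of [17], with a less explicit constant. Compared with [17], we add ellipticity and allow unbounded, time-dependent drifts. Section 6 shows that $\theta$ cannot be increased and that ellipticity cannot be dropped.

*Proof (Corollary 1).* By splitting and truncating, we may assume that $f$ is nonnegative and bounded, with $\mu(f>0)\le1/2$ and, for (4), $\int f^2d\mu\le1$. The first claim follows from the co-area inequality $\int|\nabla g|\,d\mu\ge\int\mu^+(g>t)\,dt$ (see [3]).

Let $\omega(t)=\log^{\theta/2}(e+t^2)$ and $\Psi(t)=t^2\omega(t)$, so that $\Psi'(t)$ is comparable to $t\omega(t)$. Since $\mu(f>t)\le\min(1/2,t^{-2})$, Theorem 1 gives $\mu(f>t)\,\omega(t)\le CR\,\mu^+(f>t)$. Hence
$$\int f^2\omega(f)^2d\mu\le C\int_0^\infty\mu(f>t)\,\omega(t)\Psi'(t)\,dt\le CR\int f\omega(f)|\nabla f|\,d\mu,$$
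and the Cauchy–Schwarz inequality gives (4). ∎

### Normalization And Notation

Replacing $X_k$ by $\sqrt{L/\Lambda}\,X_k$ and $\gamma$ by $L\gamma$, we assume in Sections 3–5 that $\Lambda=L=1$. Thus $\gamma\le1$. Put $T_*=\min(T,1)$.

The letter $K$ denotes any of the transition kernels of (2). They are absolutely continuous, so gradient inequalities are needed, and stated, only almost everywhere.

Fix a Borel set $A$ with $0<\mu(A)<1$, and define
$$u_i(x):=\mathbb P(X_n\in A\mid X_{n-i}=x),\qquad s_i:=i\gamma,\qquad \mathcal P(A):=\gamma^{-1/2}\,\mathbb E\,I(u_1).$$
Inside an expectation, $u_i$ and its gradient are evaluated at $X_{n-i}$. Each $K(x,\cdot)$ is the image of the standard Gaussian measure under a $\sqrt\gamma$-Lipschitz map. Gaussian isoperimetry and Fatou's lemma therefore give $\mu^+(A)\ge\mathcal P(A)$. We shall prove that
$$\mathcal P(A)\ge c\,T_*^{-1/2}\,p\,(\log 1/p)^{\theta/2},\qquad p=\min(\mu(A),1-\mu(A)). \tag{5}$$
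Both sides are unchanged when $A$ is replaced by its complement.

## 3 Short Time Estimates

In this section the positive constants $c,C$ depend only on $\kappa$.

### 3.1 One Step Of The Scheme

**Lemma 1.** *Let $g\ge0$ be bounded and measurable with $Kg>0$, and let $h=K(g\log g)/Kg-\log Kg$. Then*
$$|\nabla Kg|\le C\,Kg\,\big(\sqrt{h/\gamma}+h\big). \tag{6}$$
*Moreover, for all $x$ and $y$,*
$$\log\frac1{u_1(y)}\le C\Big(\log\frac1{u_1(x)}+\frac{|x-y|^2}{\gamma}\Big). \tag{7}$$

*Proof.* Let $G$ be a standard Gaussian vector, $M$ a symmetric matrix, and
$$Z=\langle\xi,G\rangle+\langle G,MG\rangle-\operatorname{tr}M,\qquad V=|\xi|^2+2\|M\|^2.$$
Diagonalizing $M$ gives $\log\mathbb Ee^{tZ}\le t^2V$ whenever $4|t|\,\|M\|_{\rm op}\le1$. If $\nu$ has relative entropy $h$ with respect to the law of $G$, the entropy inequality yields $|\mathbb E_\nu Z|\le h/t+tV$ for such $t>0$. Optimizing,
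$$|\mathbb E_\nu Z|\le2\sqrt{hV}+8\|M\|_{\rm op}\,h. \tag{8}$$

Write $m(x)=x+\gamma b(x)$ and $a=\sigma\sigma^*$. Let $k(x,z)$ be the density of $K(x,\cdot)$, and set $z=m(x)+\sqrt\gamma\sigma(x)G$. For a unit vector $e$, the derivative $\partial_e\log k(x,z)$ in $x$ has the form $Z$, with
$$\xi=\gamma^{-1/2}\sigma^{-1}\partial_em,\qquad M=\tfrac12\sigma^{-1}(\partial_ea)(\sigma^{-1})^*.$$
Here $|\xi|^2\le4\kappa/\gamma$ and $\|M\|^2\le\kappa$. Applying (8) to $g\,K(x,\cdot)/Kg(x)$ proves (6).

Next, $\log(k(x,z)/k(y,z))$ equals its mean plus a variable $Z$, with
$$\xi=\gamma^{-1/2}\sigma(x)^*a(y)^{-1}(m(x)-m(y)),\qquad M=\tfrac12\sigma(x)^*\big(a(y)^{-1}-a(x)^{-1}\big)\sigma(x).$$
Thus $V\le C|x-y|^2/\gamma$, and the eigenvalues $m_i$ of $M$ satisfy $1/\kappa\le1+2m_i\le\kappa$. The mean is
$$\frac1{2\gamma}|\sigma(y)^{-1}(m(x)-m(y))|^2+\frac12\sum_i\big(2m_i-\log(1+2m_i)\big)\le C\frac{|x-y|^2}\gamma.$$
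Let $\nu$ be $K(x,\cdot)$ conditioned on $A$, so that $h=\log(1/u_1(x))$. Since $\nu(A)=1$, its entropy relative to $K(y,\cdot)$ is at least $\log(1/u_1(y))$. This entropy equals $h+\mathbb E_\nu\log(k(x,\cdot)/k(y,\cdot))$, and (8) gives (7). ∎

### 3.2 Commutation Relations

For $0<\varepsilon\le1$, set $\mathcal F_\varepsilon(g):=g^{\varepsilon-1}|\nabla g|^2$.

**Lemma 2.** *For every positive bounded Lipschitz function $g$,*
$$|\nabla Kg|^{1+\varepsilon}\le e^{4\gamma/\varepsilon}K\big(|\nabla g|^{1+\varepsilon}\big),\qquad \mathcal F_\varepsilon(Kg)\le e^{4\gamma/\varepsilon}K\mathcal F_\varepsilon(g). \tag{9}$$

*Proof.* Let $X'$ be the position after one step from $x$. For a unit vector $e$,
$$\partial_eKg(x)=\mathbb E\langle\nabla g(X'),J\rangle,\qquad J=e+\gamma\partial_eb+\sqrt\gamma(\partial_e\sigma)G.$$
Let $B$ be a Brownian motion and $J_t=e+\gamma\partial_eb+(\partial_e\sigma)B_t$. For $r\ge2$, Itô's formula and Hölder's inequality give $\frac d{dt}(\mathbb E|J_t|^r)^{2/r}\le r-1$. Hence
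$$(\mathbb E|J|^r)^{2/r}\le(1+\gamma)^2+(r-1)\gamma\le1+2r\gamma.$$
Hölder's inequality with $r=(1+\varepsilon)/\varepsilon$ proves the first relation. For the second, take $r=2/\varepsilon$ in
$$|\partial_eKg|^2\le K\mathcal F_\varepsilon(g)\;\mathbb E\big[|J|^2g(X')^{1-\varepsilon}\big]\le K\mathcal F_\varepsilon(g)\,(Kg)^{1-\varepsilon}\big(\mathbb E|J|^{2/\varepsilon}\big)^\varepsilon.\qquad∎$$

**Lemma 3.** *If $i\ge1$ and $s_i\le\varepsilon\le1$, then*
$$\mathcal F_\varepsilon(u_i)\le C_0^2\,\frac{u_i-u_i^{1+\varepsilon}}{\varepsilon s_i}, \tag{10}$$
*where $C_0$ depends only on $\kappa$.*

*Proof.* Take $g$ as in Lemma 1, normalized so that $Kg(x)=1$, and put $\Delta=(K(g^{1+\varepsilon})(x)-1)/\varepsilon$. By Jensen's inequality,
$$h\le\varepsilon^{-1}\log(1+\varepsilon\Delta)\le\min\big(\Delta,\sqrt{\Delta/\varepsilon}\big).$$
As $\gamma\le\varepsilon$, (6) gives $|\nabla Kg(x)|^2\le C\Delta/\gamma$. By homogeneity,
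$$K(g^{1+\varepsilon})-(Kg)^{1+\varepsilon}\ge c\,\varepsilon\gamma\,\mathcal F_\varepsilon(Kg).$$
Apply this to $g=u_0,\dots,u_{i-1}$, integrate from time $n-i$, and sum. The left sides telescope to $u_i-u_i^{1+\varepsilon}$. By (9), each of the $i$ right sides is at least $c\,\varepsilon\gamma e^{-4}\mathcal F_\varepsilon(u_i)$. ∎

### 3.3 The Isoperimetric Inequality In Short Time

**Proposition 1.** *If $T\le1$ and $p=\min(\mu(A),1-\mu(A))$, then*
$$\mathcal P(A)\ge c\,T^{-1/2}\,p\,\min\Big(\sqrt{\log(1/p)},\,T^{-1/2}\Big).$$
*If $n=1$, the minimum can be replaced by $\sqrt{\log(1/p)}$.*

*Proof.* The last claim is (1). For the first, assume $\mu(A)=p$ and let $T\le\varepsilon\le1$.

The first relation in (9) degenerates at exponent $1$. We therefore let the exponent decrease towards $1$ as the final time approaches. For $1\le i<n$ set
$$y_i:=\frac{\sqrt{s_i}\,|\nabla u_i|}{C_0},\qquad \varepsilon_i:=\tfrac12\min(\varepsilon,\sqrt{s_i}),\qquad W_i:=s_i^{-1/2}\,\mathbb E\,y_i^{1+\varepsilon_i}.$$
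Lemma 3, used with the parameters $1$ and $\varepsilon$, gives
$$y_i\le\sqrt{u_i(1-u_i)}\le1,\qquad y_i\le\varepsilon^{-1/2}u_i^{1-\varepsilon/2}. \tag{11}$$

We first bound $W_1$. Let $m=\min(u_1,1-u_1)$ and $h=\log(1/m)$. Inequality (6), applied to the indicator of $A$ or of its complement, gives $y_1\le Cm\sqrt h\,(1+\sqrt{\gamma h})$. Since $\varepsilon_1\ge\gamma/2$, (11) gives $y_1^{\varepsilon_1}\le e^{-\gamma h/4}$. Hence $y_1^{1+\varepsilon_1}\le CI(u_1)$ by (1), that is, $W_1\le C\mathcal P(A)$.

As $y_{i+1}\le1$ and $\varepsilon_{i+1}\ge\varepsilon_i$, we have $y_{i+1}^{1+\varepsilon_{i+1}}\le y_{i+1}^{1+\varepsilon_i}$. Then (9) yields
$$W_{i+1}\le\exp\Big(\frac{\varepsilon_i}{2i}+\frac{4\gamma}{\varepsilon_i}\Big)W_i.$$
Moreover $\sum_i\varepsilon_i/i\le\sqrt T$ and $\sum_i\gamma/\varepsilon_i\le2T/\varepsilon+4\sqrt T$. Therefore $W_i\le C\mathcal P(A)$ for all $i$.

By (11), $y_i^{1-\varepsilon_i}\le y_i^{1-\varepsilon/2}\le\varepsilon^{-1/2}u_i^{1-\varepsilon}$. Consequently
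$$\mathbb E\,\mathcal F_\varepsilon(u_i)\le C_0^2(\varepsilon s_i)^{-1/2}W_i\le C(\varepsilon s_i)^{-1/2}\mathcal P(A).$$
Beckner's inequality [2] states that a Gaussian measure with covariance at most $\gamma I_d$ satisfies
$$\mathbb Eg^{1+\varepsilon}-(\mathbb Eg)^{1+\varepsilon}\le\tfrac12\varepsilon(1+\varepsilon)\gamma\,\mathbb E\mathcal F_\varepsilon(g)$$
for positive $g$. We apply it at every step except the last. For the last step we use $u-u^{1+\varepsilon}\le C\sqrt\varepsilon\,I(u)$, which follows from (1) and $1-u^\varepsilon\le\min(1,\varepsilon\log(1/u))$. Summing,
$$p-p^{1+\varepsilon}\le\mathbb E\big(u_1-u_1^{1+\varepsilon}\big)+\varepsilon\gamma\sum_{i=1}^{n-1}\mathbb E\,\mathcal F_\varepsilon(u_i)\le C\sqrt{\varepsilon T}\,\mathcal P(A).$$
Choose $\varepsilon=\min\big(1,\max(T,1/\log(1/p))\big)$. Then $p^\varepsilon\le1/2$, and the result follows. ∎

## 4 The Entropy Spent In The Last Steps

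A scheme conditioned to end in a small set must spend a definite part of its entropy near the final time. The next proposition quantifies this, and it is where the value of $\theta$ appears. Set
$$\beta:=1/\theta>1,\qquad\text{so that}\qquad\kappa=\frac{\beta^2}{2\beta-1},\qquad\beta-\kappa=\frac{\beta(\beta-1)}{2\beta-1}>0. \tag{12}$$

**Proposition 2.** *Let $H=\log(1/\mu(A))$, $\ell\ge1$, $j\ge1$ and $\tau=j\gamma\le T_*$. Suppose that the event*
$$E:=\{X_n\in A,\ u_j(X_{n-j})\ge e^{-\ell}\}$$
*has probability at least $\mu(A)/2$. Then $H\le C_1\,\ell\,(T_*/\tau)^{2\beta-1}$, where $C_1$ depends only on $\kappa$ and $D$.*

### 4.1 Controlled Schemes

We use two facts about Wiener measure $\mathbb P$, with canonical process $W$ and filtration $(\mathcal G_t)$ (see [9, 13]).

- If $\mathbb Q$ has finite entropy relative to $\mathbb P$, then $W=B+\int w\,dt$ under $\mathbb Q$, where $B$ is a Brownian motion and $w$ is adapted. The relative entropy on $\mathcal G_t$ is $\frac12\mathbb E_{\mathbb Q}\int_0^t|w|^2$.
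- For any Brownian motion $B$ and adapted drift $w'$, the law of $B+\int w'dt$ has relative entropy at most $\frac12\mathbb E\int|w'|^2$.

Realize (2) with the increments of $W$, and take $\mathbb Q=\mathbb P(\cdot\mid E)$. Until the end of this section, expectations are taken under $\mathbb Q$.

Let $T'=T-\gamma$. For $k\gamma\le t<(k+1)\gamma$ write $\underline t=k\gamma$. The *controlled scheme* with adapted velocity $\vartheta$ is defined by $Y(0)=X_0$ and
$$dY(t)=b_k(Y(\underline t))\,dt+\sigma_k(Y(\underline t))\,dB_t+\vartheta_t\,dt.$$
Its *cost* on an interval is $\mathbb E\int|\sigma_k(Y(\underline t))^{-1}\vartheta_t|^2dt$. The interpolation $X(t)$ of (2) is the controlled scheme with velocity $v_t=\sigma_k(X(\underline t))w_t$, and $|v|^2\le|w|^2\le\kappa|v|^2$.

Put $\mathcal E(s)=\mathbb E\int_{T-s}^T|w|^2dt$, with $\mathcal E(s)=\mathcal E(T)$ for $s>T$. By the first fact, $\mathcal E(s)=2\,\mathbb E\log(1/\mathbb P(E\mid\mathcal G_{T-s}))$ for $s\le T$. Therefore
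$$2H\le\mathcal E(T)\le2H+2\log2,\qquad 2\,\mathbb E\log\frac1{u_1(X(T'))}=\mathcal E(\gamma)\le\mathcal E(\tau)\le2\ell. \tag{13}$$
By the second fact and the variational formula for entropy, every controlled scheme satisfies
$$2H\le(\text{cost of }Y\text{ on }[0,T'])+2\,\mathbb E\log\frac1{u_1(Y(T'))}. \tag{14}$$
So $X$ is almost optimal. We shall compare it with competitors built as follows.

**Lemma 4.** *Let $t_0\le T'$ and $s=T-t_0$. Let $Y$ be a controlled scheme on $[0,t_0]$ with cost $\mathcal C$. Assume that either $Y=X$ on $[0,t_0]$, or $t_0$ is a multiple of $\gamma$. Given an adapted process $\tilde v$ on $[t_0,T']$, set*
$$\delta_r:=Y(t_0)-X(t_0)+\int_{t_0}^r(\tilde v-v)\,dt,\qquad\Theta:=\sup_{t_0\le r\le T'}\frac{\mathbb E|\delta_r|^2}{T-r},\qquad\|\tilde v\|_2^2:=\mathbb E\int_{t_0}^{T'}|\tilde v|^2dt.$$
*Then*
$$2H\le\mathcal C+\kappa\big(\|\tilde v\|_2+C\sqrt{s\Theta}\big)^2+C\Big(\ell+s\Theta+\frac{\mathbb E|\delta_{T'}|^2}\gamma\Big), \tag{15}$$
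*where $C$ depends only on $\kappa$ and on an upper bound for $s$.*

*Proof.* Continue $Y$ on $[t_0,T']$ with velocity $\tilde v+\zeta$, where
$$\zeta_r:=-\frac{Y(r)-X(r)-\delta_r}{T-r}.$$
On each step this is a linear equation. One has $\zeta_{t_0}=0$ and
$$d\zeta_r=-\frac{\big(b_k(Y(\underline r))-b_k(X(\underline r))\big)dr+\big(\sigma_k(Y(\underline r))-\sigma_k(X(\underline r))\big)dB_r}{T-r}.$$
The difference $Y(\underline r)-X(\underline r)$ equals $\delta_{\underline r}-(T-\underline r)\zeta_{\underline r}$ if $\underline r\ge t_0$, and vanishes otherwise. Also $T-\underline r\le2(T-r)$ for $r\le T'$. Hence
$$\mathbb E|\zeta_t|^2\le C\int_{t_0}^t\Big(\frac\Theta{T-r}+\sup_{t_0\le r'\le r}\mathbb E|\zeta_{r'}|^2\Big)dr,$$
and Gronwall's lemma gives $\mathbb E|\zeta_t|^2\le C\Theta\log(s/(T-t))$. It follows that
$$\|\zeta\|_2^2+\gamma\,\mathbb E|\zeta_{T'}|^2\le Cs\Theta.$$
The cost of $Y$ on $[t_0,T']$ is at most $\kappa\|\tilde v+\zeta\|_2^2$, and $Y(T')-X(T')=\delta_{T'}-\gamma\zeta_{T'}$. We conclude by (14), (7) and (13). ∎

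If $Y=X$ on $[0,t_0]$, then $\mathcal C=\mathcal E(T)-\mathcal E(s)$. By (13) and $\ell\ge1$, inequality (15) then becomes
$$\mathcal E(s)\le\kappa\big(\|\tilde v\|_2+C\sqrt{s\Theta}\big)^2+C\Big(\ell+s\Theta+\frac{\mathbb E|\delta_{T'}|^2}\gamma\Big). \tag{16}$$

### 4.2 Proof Of Proposition 2

*Step 1: reduction to a bounded time interval.* We claim that there is $S=S(\kappa,D)\ge4$ such that
$$H\le C(\mathcal E(S)+\ell). \tag{17}$$
We shall take $S\ge D$. If $T\le S$, (17) follows from (13). Otherwise (3) holds. Choose multiples $t_1<t_0$ of $\gamma$ with $T-t_1\in[S-1,S]$ and $s=T-t_0\in[1,2]$.

Give $Y$ the velocity $0$ on $[0,t_1]$ and $v$ on $[t_1,t_0]$, so that $\mathcal C\le\kappa\mathcal E(S)$. Let $d_k=\mathbb E|Y(k\gamma)-X(k\gamma)|^2$. Before $t_1$, inequality (3) and Young's inequality give
$$d_{k+1}\le d_k+(1+2D)\,\mathbb E\int_{k\gamma}^{(k+1)\gamma}|v|^2dt.$$
After $t_1$ we have $d_{k+1}\le(1-\gamma/D)d_k$. Thus
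$$\bar d:=\mathbb E|Y(t_0)-X(t_0)|^2\le(1+2D)e^{-(S-3)/D}\mathcal E(T).$$
Apply Lemma 4 with $\tilde v=v-(Y(t_0)-X(t_0))/s$. Here $\mathbb E|\delta_{T'}|^2/\gamma\le\Theta\le\bar d$, so
$$2H\le C(\kappa)\,(\mathcal E(S)+\ell+\bar d).$$
For $S$ large enough, (13) allows us to absorb $\bar d$, which proves (17). From now on, constants may depend on $\kappa$ and $D$.

*Step 2: a doubling inequality.* We claim that
$$\mathcal E(2s)\le C(\mathcal E(s)+\ell)\qquad\text{for }\gamma\le s\le S. \tag{18}$$
Let $\gamma\le s\le2S$ and $0<h\le s$, with $s+h\le T$. Put $t_0=T-s-h$ and $U=\int_{t_0}^{t_0+h}v\,dt$, so that $\mathbb E|U|^2\le h\,\mathcal E(s+h)$. Take $Y=X$ up to $t_0$, and postpone the displacement $U$ by setting
$$\tilde v=0\ \text{ on }[t_0,t_0+h],\qquad\tilde v=v+U/s\ \text{ on }[t_0+h,T'].$$
On the second interval $\delta_r=-U(T-r)/s$. Hence
$$\frac{\mathbb E|\delta_{T'}|^2}\gamma\le\Theta\le\frac hs\,\mathcal E(s+h),\qquad\|\tilde v\|_2^2\le2\mathcal E(s)+\frac{2h}s\,\mathcal E(s+h).$$
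By (16), $\mathcal E(s+h)\le C\big(\mathcal E(s)+\ell+(h/s)\mathcal E(s+h)\big)$. The last term is absorbed when $h\le s/(2C)$. A bounded number of iterations gives (18).

*Step 3: a reverse Hölder inequality.* For $r<T'$ let
$$N_r:=\mathbb E\Big[\int_r^{T'}v\,dt\ \Big|\ \mathcal G_r\Big],\qquad V_r:=\frac{N_r}{T'-r}.$$
Then $dN_r=-v_r\,dr+dM_r$, where $M$ is a square integrable martingale. For $0<s\le T'$ and $t_0=T'-s$, define on $[t_0,T')$ the martingale
$$\tilde v_r:=V_{t_0}+\int_{t_0}^r\frac{dM_t}{T'-t}.$$
It is an adapted substitute for motion at constant speed. Set
$$G(s):=\mathbb E\int_{t_0}^{T'}|v|^2dt,\qquad P(s):=\|\tilde v\|_2^2=s\,\mathbb E|V_{t_0}|^2+\mathbb E\int_{t_0}^{T'}\frac{d\langle M\rangle_t}{T'-t}. \tag{19}$$
Apply Itô's formula to $|N_r|^2/(T'-r)$. Its expectation is at most $G(T'-r)$, which tends to $0$ as $r\to T'$. We obtain
$$P(s)=\int_{T'-s}^{T'}\mathbb E\big(2\langle V_r,v_r\rangle-|V_r|^2\big)\,dr\le G(s). \tag{20}$$

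Take $Y=X$ up to $t_0$. Integration by parts gives $\delta_r=N_r-(T'-r)\tilde v_r$. Since $\tilde v$ is a martingale,
$$(T'-r)\,\mathbb E|\tilde v_r|^2\le\mathbb E\int_r^{T'}|\tilde v|^2dt.$$
Therefore $\delta_{T'}=0$ and $\Theta\le4G(s)$.

For $\gamma\le s\le\min(1,T')$, we apply (16) on the interval of length $s+\gamma\le2s$ and get
$$G(s)\le\kappa P(s)+C\sqrt s\,G(s)+C\ell.$$
So there is $s_0=s_0(\kappa,D)\in(0,1]$ such that
$$G(s)\le(\kappa+C\sqrt s)\,P(s)+C_2\ell\qquad\text{for }\gamma\le s\le\min(s_0,T'). \tag{21}$$
We decrease $s_0$ so that $C\sqrt{s_0}\le(\beta-\kappa)/2$ in (21).

*Step 4: integration.* Expand $\mathbb E|v_r-\beta V_r|^2\ge0$ at $r=T'-s$. By (20), and since $\mathbb E|V_r|^2\le P(s)/s$ by (19), almost every $s$ satisfies
$$G'(s)\ge\beta P'(s)-\beta(\beta-1)\,P(s)/s.$$
Suppose that $\tau\le\bar s:=\min(s_0,T')$, and let $\psi=\beta P-G+C_2\ell$. On $[\tau,\bar s]$, (21) gives $\psi\ge(\beta-\kappa-C\sqrt s)P$. In view of (12),
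$$\psi'(s)\le\frac{\beta(\beta-1)P(s)}s\le\frac{2\beta-1+C\sqrt s}s\,\psi(s).$$
Also $\psi(\tau)\le\beta\mathcal E(2\tau)+C_2\ell\le C\ell$, by (20), (18) and (13). Hence $\psi(\bar s)\le C\ell(\bar s/\tau)^{2\beta-1}$, and (21) gives the same bound for $G(\bar s)$.

Now $\mathcal E(\bar s+\gamma)\le\kappa G(\bar s)+2\ell$ and $\bar s\le T_*$. Therefore
$$\mathcal E(\max(s_0,\tau))\le C\ell\,(T_*/\tau)^{2\beta-1}.$$
This bound also holds when $\tau>\bar s$. Indeed, in that case $\tau>s_0$ or $\tau=T$, and (13) applies. A bounded number of applications of (18) extends the bound to $\mathcal E(S)$, and (17) completes the proof. ∎

## 5 Proof Of The Isoperimetric Inequality

We prove (5), and hence Theorem 1. Assume $\mu(A)=p\le1/2$ and let $H=\log(1/p)$. Let $\mathcal P_j(x)$ be the quantity $\mathcal P(A)$ for the scheme made of the last $j$ steps, started from $x$. By the Markov property,
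$$\mathcal P(A)=\mathbb E\,\mathcal P_j(X_{n-j}).$$

### Small Sets

Suppose $H\ge1$, and set
$$\tau_0:=T_*H^{-\theta/2},\qquad j:=\max(1,\lfloor\tau_0/\gamma\rfloor),\qquad\tau:=j\gamma,\qquad\ell:=\frac H{2C_1}\Big(\frac\tau{T_*}\Big)^{2\beta-1}.$$
Then $\tau_0/2\le\tau\le T_*$, so $\ell\ge cH^{\theta/2}$. There is thus $H_0=H_0(\kappa,D)\ge1$ such that $\ell\ge1$ whenever $H\ge H_0$.

For such $H$ the conclusion of Proposition 2 is false, so its hypothesis fails. This means that
$$\mathbb E\big[u_j\mathbf 1_{\{u_j<e^{-\ell}\}}\big]\ge p/2.$$
We apply Proposition 1 to $\mathcal P_j$ on the set $\{u_j<e^{-\ell}\}$.

If $\tau_0\ge\gamma$, then $\tau\le\tau_0$ and $\tau^{-1/2}\ge T_*^{-1/2}H^{\theta/4}\ge H^{\theta/4}$. Hence
$$\mathcal P(A)\ge c\,p\,\tau^{-1/2}\min(\sqrt\ell,\tau^{-1/2})\ge c\,p\,T_*^{-1/2}H^{\theta/2}.$$

If $\tau_0<\gamma$, then $j=1$, and
$$\mathcal P(A)\ge c\,p\sqrt{\ell/\gamma}\ge c\,p\,(H/T_*)^{1/2}(\gamma/T_*)^{\beta-1}\ge c\,p\,T_*^{-1/2}H^{\theta/2},$$
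because $\gamma/T_*>H^{-\theta/2}$ and $1-\theta(\beta-1)=\theta$.

### Large Sets

When $H\le H_0$, it suffices to prove $\mathcal P(A)\ge c\,T_*^{-1/2}p$. For $T\le1$ this is Proposition 1. For $T>1$ take $j=\lfloor1/\gamma\rfloor$, so that $j<n$ and $j\gamma\in[1/2,1]$.

We have $|\nabla Kg|^2\le C_\gamma K|\nabla g|^2$ with $C_\gamma=1+4\gamma$ by (9), and with $C_\gamma=1-\gamma/D$ under (3). As in [17], summing the Gaussian Poincaré inequalities of the individual steps shows that the law of $X_{n-j}$ has Poincaré constant at most $\gamma\sum_{i<n}C_\gamma^i\le De^{4D}$. Using Lemma 3 with $\varepsilon=1$, and then Proposition 1,
$$p(1-p)=\mathbb E[u_j(1-u_j)]+\operatorname{Var}(u_j)\le C\,\mathbb E[u_j(1-u_j)]\le C\,\mathbb E\,\mathcal P_j(X_{n-j})=C\,\mathcal P(A).$$
This ends the proof of Theorem 1. ∎

## 6 Optimality Of The Exponent And Necessity Of Ellipticity

### 6.1 The Exponent

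**Theorem 2.** *Fix $\kappa>1$ and $\theta'>\theta$. Consider the schemes satisfying (H1) and (H2) with $\Lambda=L=T=1$ and $\lambda=1/\kappa$. None of the following holds with a constant common to all of them:*

- *the isoperimetric inequality with exponent $\theta'$;*
- *inequality (4) with $\theta'$ in place of $\theta$;*
- *the Logarithmic Sobolev inequality.*

*This remains true if one only allows $d=1$ and $b_k=0$. It also remains true if one only allows $d=2$ and smooth bounded coefficients independent of $k$.*

*Proof.* Choose $\alpha\in(1,\beta)$ with $\alpha\theta'>1$. By (12), $\alpha^2/(2\alpha-1)<\kappa$. Constants may now depend on $\alpha$ and $\kappa$, and $n$ is large.

Let $\varsigma$ be a smooth function with $\kappa^{-1/2}\le\varsigma\le1$, $|\varsigma'|\le1/2$, $\varsigma(0)=1$, and $\varsigma=\kappa^{-1/2}$ outside $[-2,2]$. Take $d=1$, $\gamma=1/n$, $X_0=0$, $b_k=0$ and
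$$\sigma_k(x):=\varsigma(x-x_k),\qquad x_k:=n^\alpha-(n-k)^\alpha.$$
The noise is thus strongest along a schedule that slows down as it approaches $y:=n^\alpha$.

For a path $z$ with $z_0=0$, let
$$\mathcal A(z)=\frac n2\sum_{k<n}\frac{(z_{k+1}-z_k)^2}{\sigma_k(z_k)^2}.$$
Let $z$ minimize $\mathcal A$ under the constraint $z_n\ge y$. The minimum $\mathcal A_*$ lies in $[y^2/2,\kappa y^2/2]$.

Let $n-m$ be the last index $k<n$ with $|z_k-x_k|\le2$; the index $k=0$ has this property. By the Cauchy–Schwarz inequality, the last $m$ terms of the sum add up to at least
$$\frac{(m^\alpha-2)_+^2}{1+(m-1)/\kappa}\sim\kappa\,m^{2\alpha-1}\qquad(m\to\infty).$$
Jumping instead to $x_{n-m+1}$ and following the schedule gives at most
$$\kappa(\alpha m^{\alpha-1}+2)^2+\sum_{i<m}\big(i^\alpha-(i-1)^\alpha\big)^2\sim\frac{\alpha^2}{2\alpha-1}\,m^{2\alpha-1}.$$
By minimality, $m$ is bounded independently of $n$. The second bound then shows that $|z_n-z_{n-1}|\le C$.

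Put $F(t)=-\log\mathbb P(X_n\ge t)$. The variable $2\mathcal A(X)=\sum_kG_k^2$ has the $\chi^2$ law with $n$ degrees of freedom. Chernoff's bound gives
$$F(y)\ge\mathcal A_*-Cn\log n.$$
Replacing $z_n$ by $z_n+2$ increases the action by at most $Cn$. On the unit cube around this new path, $|\nabla\mathcal A|$ is bounded by a power of $n$. Hence $\mathcal A\le\mathcal A_*+Cn$ on a cube of side $n^{-C}$ around it. The density of $(X_1,\dots,X_n)$ is at least $e^{-\mathcal A}$, so
$$F(y+1)\le\mathcal A_*+Cn\log n.$$
We have proved
$$F(y)\ge c\,n^{2\alpha},\qquad F(y+1)-F(y)\le Cn\log n. \tag{22}$$

At some $t\in[y,y+1]$, the half-line $A=[t,\infty)$ satisfies $\mu^+(A)/\mu(A)=F'(t)\le Cn\log n$. On the other hand $F(t)^{\theta'/2}\ge c\,n^{\alpha\theta'}$. Since $\alpha\theta'>1$, the first claim follows.

Next, cut $[y,y+1]$ into $\lceil n\log n\rceil$ equal intervals. On one of them $F$ increases by at most $C$. Let $f$ vanish to its left, be affine on it and constant to its right, with $f$ continuous and $\int f^2d\mu=1$. Then
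$$\int|f'|^2d\mu\le C(n\log n)^2,\qquad\int f^2\log^{\theta'}(e+f^2)\,d\mu\ge c\,n^{2\alpha\theta'},\qquad\int f^2\log f^2\,d\mu\ge c\,n^{2\alpha}.$$
The other two claims follow.

Finally, we remove the dependence on $k$ by adding a clock. Let $(\chi_k)_{0\le k<n}$ be a smooth partition of unity on $\mathbb R$, with bounded derivatives and $\chi_k=1$ near $k$. On $\mathbb R^2$, start from the origin and take
$$b=(Nn,0),\qquad\sigma(x^1,x^2)=\operatorname{diag}\Big(1,\ \sum_k\chi_k(x^1/N)\,\sigma_k(x^2)\Big).$$
For $N$ large, (H1) and (H2) hold. With probability tending to $1$ as $N\to\infty$, the second coordinate coincides with the previous scheme. For $N$ large it therefore satisfies (22), and we use the same sets and functions of $x^2$. ∎

*Remark 2.* The drift in the last example is constant but large. This is the relevant class for comparison with [17], whose Poincaré constant does not involve $\sup|b|$. Theorem 2 makes no claim about constants that are allowed to depend on $\sup|b|$ for time-homogeneous schemes.

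### 6.2 Degenerate Schemes

**Proposition 3.** *For every $\eta>0$ there is a scheme with $d=1$, $T=1$, $b_k=0$ and $1$-Lipschitz coefficients $0\le\sigma_k\le1$ such that $A=[0,\infty)$ satisfies $\mu(A)=1/2$ and $\mu^+(A)\le\eta$.*

*Proof.* Take $\gamma=1/n$, $X_0=0$, $\sigma_0=1$, and $\sigma_k(x)=(r_k-|x|)_+$ for $k\ge1$. The numbers $r_k\in(0,1]$ are chosen inductively.

Suppose that the law of $X_k$ has a continuous density $\varphi_k$ on $[-r_k,r_k]$. Then the law of $X_{k+1}$ has a continuous density $\varphi_{k+1}$ on $(-r_k,r_k)$. The substitution $x=r_kz/(1+|z|)$ gives
$$\varphi_{k+1}(0)=\mathbb E\Big[\frac1{1+|Z|}\,\varphi_k\Big(\frac{r_kZ}{1+|Z|}\Big)\Big],\qquad Z\sim\mathcal N(0,\gamma).$$
For $r_k$ small enough, this is at most $(1-c\sqrt\gamma)\varphi_k(0)$, with $c>0$ universal. Hence
$$\mu^+(A)=\varphi_n(0)\le\sqrt n\,(1-c/\sqrt n)^{n-1},$$
which tends to $0$. By symmetry, $\mu(A)=1/2$. ∎

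The argument of [17] gives these schemes a common Poincaré constant. The Poincaré inequality therefore cannot be upgraded to Cheeger's inequality without a further assumption such as (H1).

## 7 Applications

### 7.1 Monte Carlo Simulations

Taken together, $N$ independent copies of (2) form a scheme on $\mathbb R^{Nd}$ with the same $\lambda,\Lambda,L,D$. Under (H1)–(H3), Theorem 1 thus applies to $\mu^{\otimes N}$ with the same $\theta$ and $R$.

**Proposition 4.** *Assume (H1)–(H3). Let $f$ be $1$-Lipschitz, let $Z_N$ be the mean of $N$ independent copies of $f(X_n)$, and set $q(p)=\inf\{t:\mathbb P(Z_N>t)\le p\}$. For $0<p<p'\le1/2$,*
$$q(p)-q(p')\le\frac{2R}{\sqrt N}\Big[\big(\log\tfrac1p\big)^{1-\theta/2}-\big(\log\tfrac1{p'}\big)^{1-\theta/2}\Big].$$

*Proof.* The variable $Z_N$ is an $N^{-1/2}$-Lipschitz function of the sample. Apply Theorem 1 to the sets $\{Z_N>t\}$. The nondecreasing function $t\mapsto(-\log\mathbb P(Z_N>t))^{1-\theta/2}$ then has derivative at least $\sqrt N/(2R)$ almost everywhere on $(q(p'),q(p))$. It remains to integrate. ∎

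For deviations from the centre, the Gaussian bounds of [10] are better. Proposition 4 controls the gap between the critical values at any two confidence levels, however close, and a deviation bound does not provide this.

### 7.2 Ergodic Simulations

Suppose that the coefficients do not depend on $k$, and that (H1), (H2) and (3) hold. The kernel $K$ is then a contraction for the quadratic Wasserstein distance, so the law of $X_n$ converges to an invariant measure $\pi$.

Inequality (5) involves only expectations of bounded continuous functions of $X_{n-1}$, and therefore passes to the limit. Since $\pi=\pi K$, we conclude as in Section 2 that $\pi$ satisfies the isoperimetric inequality with exponent $\theta$ and constant $C(\kappa,D)\sqrt{\Lambda/L}$.

### 7.3 Stochastic Particle Methods

Consider the discretized McKean–Vlasov particle system
$$X^i_{k+1}=X^i_k+\frac\gamma N\sum_{j=1}^Nb(X_k^i,X_k^j)+\frac{\sqrt\gamma}N\sum_{j=1}^N\sigma(X_k^i,X_k^j)\,G^i_{k+1},\qquad1\le i\le N,$$
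with deterministic initial positions. Assume that $b$ and $\sigma$ are $L_0$-Lipschitz in each variable. Assume also that $\sigma(x,y)$ is symmetric, with eigenvalues in $[\sqrt\lambda,\sqrt\Lambda]$.

On $\mathbb R^{Nd}$ the diffusion coefficient is block diagonal and satisfies (H1). The Lipschitz bounds in (H2) hold with $L=\max(2L_0,4L_0^2)$. Theorem 1 gives the following strengthening, for elliptic kernels, of the spectral gap inequality behind [17, Proposition 4].

**Proposition 5.** *Under these assumptions, if $L\gamma\le1$, the law of the discretized particle system at time $T=n\gamma$ satisfies the isoperimetric inequality with exponent $1-\sqrt{1-\lambda/\Lambda}$. The constant depends only on $\lambda,\Lambda,L_0,T$, and not on $N$, $d$ or $\gamma$.*
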